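# The Price of Unknown Dependence in Model-Free Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free change detector receives a reference sample of length $h$. With prescribed confidence, it must have average run length at least $\gamma$ under every stationary process whose $\phi$-mixing coefficients sum to at most $\Phi$. We determine how quickly it can react when the observations are in fact independent and the change has Kullback–Leibler divergence $I\in(0,\infty)$. If $\gamma,h\to\infty$ with $h=\gamma^{a+o(1)}$ and $0\le a\le1$, the optimal Lorden delay is
$$\Big(\frac aI+\frac{1-a}{I_\Phi}+o(1)\Big)\log\gamma .$$
The constant $I_\Phi$ is given by a variational formula. It is strictly smaller than $I$ for every $\Phi>0$, and $\Phi I_\Phi\to1$ as $\Phi\to\infty$. The lower bound covers every detector, including every data-driven tuning of the MMD-CUSUM test. One test that knows $\Phi$ but neither distribution attains it. The classical delay $(\log\gamma)/I$ therefore requires $\gamma^{1-o(1)}$ reference samples. When no bound on $\Phi$ is known, we find the critical ratio $h/\gamma$ at which a logarithmic delay becomes attainable with high probability.

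**Index Terms.** Change point detection, lower bounds, mixing processes, reference data.

## I. INTRODUCTION

In data-driven change point detection, a recorded stretch of normal behavior replaces a model of the system. This reference sample has two tasks. It describes the distribution of a single observation, and it is used to calibrate the rate of false alarms. The second task is the harder one for time series, because false alarms are rare events whose frequency depends on the serial dependence.

Chen, Gupta, Sun and Shroff [1] analyze the MMD-CUSUM test for processes with summable $\phi$-mixing coefficients. For a sufficiently long reference sample, their bound on the average run length (ARL) is exponential in the threshold, and their bound on the average detection delay (ADD) is linear. These orders match the independent case. They describe the test as dependence-agnostic and suggest tuning it by simulation on the reference data.

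We ask how far this agreement with the independent case can be pushed. Suppose that a detector must be safe for a class of mixing processes, but the data happen to be independent. Can it learn this from the reference sample and match a detector designed for independent data? We give the exact first-order answer. Of the $\log\gamma$ nats of evidence needed for an alarm, $\log h$ can be collected at the independent rate $I$. The rest must be collected at a slower rate $I_\Phi$, because a sample of length $h$ cannot reveal how a process behaves after an event much rarer than $1/h$.

Section II defines the mixing class and $I_\Phi$. Section III states the problem and describes the optimal test. Section IV contains the results, and Section V evaluates them in an example. Sections VI and VII discuss their scope. The proofs are in the Appendix.

### A. Related works

For known distributions and independent observations, the optimal delay is asymptotic to $(\log\gamma)/I$ [2]. Lai [3] treats known dependent models, and our lower bound ends with a change of measure in the style of these two papers. Robust detection over classes of marginal distributions is studied in [4], and sharp first-order bounds for bounded means appear in [5]. The guarantees of [1] allow unknown dependence, but they do not identify an optimal constant or its dependence on $h$.

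We require the ARL bound to hold with high probability over the reference sample. This is the guaranteed conditional performance criterion for control charts [6]. Simulation-based calibration of nonparametric detectors is developed in [7]. The ARL alone is a weak constraint [8], so we also use a linear bound on the false alarm probability, as in [9].

Two known ideas enter the proofs. Reverse information projection onto a convex class produces a test statistic valid for the whole class [10], [11]. Brandão, Harrow, Lee and Peres [12] prove Stein-type lemmas against adaptive adversaries and for convex families closed under conditioning. Lemmas 8 and 9 adapt these ideas to mixing coefficients. Exponentially long training sequences also arise in the classification problem of Wyner and Ziv [13]. We know of no earlier result giving the trade-off between reference length and delay under a mixing assumption.

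### B. Contributions

Throughout, false alarms are controlled over a mixing class, while the delay is evaluated on independent data with $0<I<\infty$.

1. We prove a lower bound on the delay of every detector (Theorem 1). The least favorable process is finitely dependent and cannot be distinguished from an independent one with $h$ samples.
2. We construct one test that attains the bound for all such pairs of distributions as $h\to\infty$ (Theorem 2).
3. We bound $I_\Phi$ explicitly and show that $I_\Phi<I$, however small $\Phi>0$ is (Proposition 4).
4. For unknown $\Phi$ and confidence $1-\alpha>1/2$, we locate a transition from linear to logarithmic delay at $h=\gamma/(2\alpha)$ (Theorem 3).

## II. BACKGROUND

Observations take values in a standard Borel space $\mathsf X$. We write $X_i^j=(X_i,\dots,X_j)$, $\mu^m$ for a product measure, and $\mu(f)=\int f\,d\mu$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$.

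### A. Mixing processes

For the law $P$ of a strictly stationary process $(X_t)_{t\in\mathbb Z}$ and a lag $g\ge1$, let
$$\phi_P(g)=\sup\big\{|P(C\mid A)-P(C)|:\ A\in\sigma(X_{-\infty}^0),\ P(A)>0,\ C\in\sigma(X_g^\infty)\big\}.$$
For $0<\Phi<\infty$, let $\mathcal C_\Phi$ be the class of such laws with $\sum_{g\ge1}\phi_P(g)\le\Phi$. The marginal distribution is unrestricted. The union $\mathcal C_\infty$ of these classes consists of the stationary *fast $\phi$-mixing* processes of [1]. The sum in [1] includes lag $0$, which adds at most one.

### B. A divergence for a mixing budget

Let $\mu,\nu$ be distributions on $\mathsf X$ with $I=\mathrm{KL}(\nu\|\mu)\in(0,\infty)$. Put
$$\rho=\frac{d\nu}{d\mu},\qquad B=-\log\mu(\sqrt\rho)\in(0,\infty).$$
Thus $B$ is the Bhattacharyya distance.

**Definition 1.** For a law $K$ on $\mathsf X^m$, let $\psi_K(g)$ be the least number such that
$$|K(A\cap C)-K(A)\mu^m(C)|\le\psi_K(g)K(A)\tag{1}$$
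for all $0\le j\le m-g$, $A\in\sigma(X_1^j)$ and $C\in\sigma(X_{j+g}^m)$. Set $\psi_K(g)=0$ for $g>m$. Define
$$d_m(\Phi)=\inf\Big\{\mathrm{KL}(\nu^m\|K):\ \sum_{g\ge1}\psi_K(g)\le\Phi\Big\},\qquad I_\Phi=\lim_{m\to\infty}\frac{d_m(\Phi)}m .$$

Lemma 7 shows that the limit exists. The law $K$ need not be stationary. It describes an episode that, after any history, relaxes to independent $\mu$-samples within the budget $\Phi$. The number $I_\Phi$ is the least cost per sample at which such an episode can imitate $\nu$.

By integrating over level sets, (1) extends from indicators to $[0,1]$-valued functions. We use this extension freely.

## III. PROBLEM FORMULATION

### A. Online detection with a reference sample

The reference sample $\mathcal D_h$ consists of $h$ consecutive observations from an independent copy of the pre-change process. A *rule* is a measurable map $T(z;X_1,X_2,\dots)$ that is a stopping time for each reference value $z\in\mathsf X^h$. A random seed used for tuning may be appended to $\mathcal D_h$ without changing any proof. Write $\mathrm{ARL}_P(z)=\mathbb E_P\,T(z;X)$.

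**Definition 2.** Fix $\alpha\in(0,1)$ and $\gamma>1$. A rule is *valid* for a class $\mathcal C$ if, for every $P\in\mathcal C$,
$$P\big(\mathrm{ARL}_P(\mathcal D_h)\ge\gamma\big)\ge1-\alpha .$$
It is *strongly valid* if, for every $P\in\mathcal C$, with probability at least $1-\alpha$ over $\mathcal D_h$,
$$P(T\le t\mid\mathcal D_h)\le\frac t{2\gamma}\quad\text{for all }t.$$

Strong validity implies validity, since $\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

We evaluate the delay when the observations are independent, with law $\mu$ up to time $\tau$ and law $\nu$ afterwards. The reference sample then has law $\mu^h$. Lorden's worst-case delay is
$$\mathrm{WADD}(z)=\sup_{\tau\ge0}\ \operatorname*{ess\,sup}\ \mathbb E_\tau\big[(T(z;X)-\tau)^+\mid X_1^\tau\big].$$
The term $\tau=0$ is $\mathrm{ADD}(z)$, the delay used in [1].

Limits are taken as $\gamma\to\infty$, with $\alpha,\Phi,\mu,\nu$ fixed. In Theorems 1 and 2, the length $h=h(\gamma)\ge1$ satisfies
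$$\min\Big\{1,\frac{\log h}{\log\gamma}\Big\}\longrightarrow a\in[0,1].\tag{2}$$

### B. The certified window test

The test scans windows made of two parts. The reference sample certifies that the pattern sought in the first part is rare. The mixing budget controls the second part, conditionally on the first.

Fix a countable algebra generating the Borel sets of $\mathsf X$. All partitions below are finite and have their cells in this algebra. A function of the cells is also regarded as a function of the observations. A *design* consists of:

- a partition $\Pi$ and a rational-valued function $f$ on $\Pi$;
- a block length $\ell$ and a rational probability vector $M$ on $\Pi^\ell$;
- a finite set $\mathcal F$ of rational-valued functions on $\Pi^\ell$;
- positive rationals $u,v,\eta$.

Let $M_P$ be the law of the cells of $X_1^\ell$ under $P$. We require that, for every $P\in\mathcal C_\Phi$ with $\mathrm{TV}(M_P,M)\le2\eta$, some $F\in\mathcal F$ satisfies
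$$\mathbb E_P\big[e^{F(X_1^\ell)}\mid X_{-\infty}^0\big]\le1\quad\text{a.s.}\tag{3}$$
There are countably many designs. Number them $j=1,2,\dots$. The list does not depend on $\mu$ or $\nu$.

Discard reference samples if necessary, so that $h\le\gamma$. For design $j$, set
$$\alpha_j=2^{-j}\alpha,\quad k=\max\Big\{1,\Big\lceil\frac{\log h}u\Big\rceil\Big\},\quad p_j=\frac{1+2\Phi}{\alpha_j\lfloor h/k\rfloor},\quad b_j=\log(2^{j+1}\gamma p_j),\quad J=\Big\lceil\frac{b_j}{\ell v}\Big\rceil .$$
A design with $h<\max\{k,\ell\}$ is ignored. Define
$$W_j=\Big\{x\in\mathsf X^k:\sum_{i=1}^kf(x_i)\ge\log h\Big\},\qquad V_j=\Big\{x\in\mathsf X^{J\ell}:\min_{F\in\mathcal F}\sum_{i=1}^JF\big(x_{(i-1)\ell+1}^{i\ell}\big)\ge b_j\Big\}.$$
Design $j$ is *certified* if all three conditions below hold.

- **(C1)** $|\Pi|^\ell(1+2\Phi)/\lfloor h/\ell\rfloor\le(\eta\alpha_j)^2$.
- **(C2)** None of the $\lfloor h/k\rfloor$ consecutive disjoint $k$-blocks of $\mathcal D_h$ lies in $W_j$.
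- **(C3)** The empirical law $\hat M$ of the cells of the $\lfloor h/\ell\rfloor$ consecutive disjoint $\ell$-blocks of $\mathcal D_h$ satisfies $\mathrm{TV}(\hat M,M)\le\eta$.

The test stops as soon as, for some certified design $j$, the latest $k+J\ell$ observations lie in $W_j\times V_j$.

## IV. MAIN RESULTS

We first outline the lower bound. Under independent $\mu$-sampling, a window of length $k\approx(\log h)/I$ looks like a $\nu$-sample with probability about $1/h$. We alter the process only after such windows, so the reference sample is unlikely to be affected. The alteration is an episode that continues the imitation for $m$ more steps with probability about $e^{-mI_\Phi}$. A rule with delay $k+m$ then raises false alarms at rate about $e^{-mI_\Phi}/h$. This forces $m\gtrsim\log(\gamma/h)/I_\Phi$.

Write
$$\Psi(a)=\frac aI+\frac{1-a}{I_\Phi}.$$

**Theorem 1.** *Let $0<\Phi<\infty$ and $0<I<\infty$, assume (2), and let $c<\Psi(a)$.*

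1. *Every family of rules valid for $\mathcal C_\Phi$ satisfies*
$$\limsup_{\gamma\to\infty}\mu^h\{z:\mathrm{WADD}(z)\le c\log\gamma\}\le\alpha .$$
2. *For strongly valid rules, the same holds with $\mathrm{ADD}$ in place of $\mathrm{WADD}$.*

*The rules may depend on $\mu$ and $\nu$.*

**Proof:** Appendix D. ∎

The exceptional probability $\alpha$ is unavoidable, since Definition 2 permits a rule to stop at once with that probability.

**Theorem 2.** *For $0<\Phi<\infty$, the certified window test is strongly valid for $\mathcal C_\Phi$. If (2) holds and $h\to\infty$, then for every pair $\mu,\nu$ with $0<I<\infty$ and every $c>\Psi(a)$,*
$$\mu^h\{z:\mathrm{WADD}(z)\le c\log\gamma\}\longrightarrow1 .$$

**Proof:** Appendix E. ∎

Thus $\Psi(a)\log\gamma$ is the optimal delay in both formulations of Theorem 1. Proposition 4 shows that $\Psi(a)>1/I$ whenever $a<1$. Hence the classical first-order delay is attainable if and only if $h\ge\gamma^{1-o(1)}$.

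A fully dependence-agnostic rule would not know $\Phi$. For such rules the interpolation is replaced by a jump.

**Theorem 3.** *Let $0<\alpha<1/2$ and $0<I<\infty$, and suppose $h/\gamma\to\kappa\in[0,\infty]$.*

1. *If $\kappa<1/(2\alpha)$, there is $c>0$ such that every family of rules valid for $\mathcal C_\infty$ has $\mu^h\{\mathrm{WADD}>c\gamma\}\ge c$ for all large $\gamma$.*
2. *If $\kappa>1/(2\alpha)$, there are rules, depending on $\mu$ and $\nu$, that are valid for all stationary processes and satisfy $\mu^h\{\mathrm{WADD}\le c\log\gamma\}\to1$ for every $c>1/I$.*

**Proof:** Appendix F. ∎

We next estimate $I_\Phi$. Let
$$L_\Phi=\log(1+1/\Phi),\qquad\chi(\sigma)=(1-\sigma)^3\sigma^{2\sigma/(1-\sigma)}\quad(0<\sigma<1).$$

**Proposition 4.** *For $0<\Phi<\infty$, $0<I<\infty$ and every $\sigma\in(0,1)$,*
$$\min\{2\sigma B,\ \chi(\sigma)L_\Phi\}\le I_\Phi\le L_\Phi,\qquad I_\Phi<I .$$

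**Proof:** Appendix B. ∎

Taking $\sigma=1/8$ gives $I_\Phi\ge\frac14\min\{B,L_\Phi\}$. When $L_\Phi<2B$, taking $\sigma=L_\Phi/(2B)$ gives
$$\chi\big(L_\Phi/(2B)\big)\le I_\Phi/L_\Phi\le1.\tag{4}$$
Since $\chi(0+)=1$, the ratio $I_\Phi/L_\Phi$ tends to one whenever $L_\Phi/B\to0$. This covers both large budgets and well separated distributions. In particular, however large $I$ is, the delay coefficient is at least $(1-a)/L_\Phi\ge(1-a)\Phi$.

The last statement is the construction behind Theorem 1. It places an arbitrary episode inside a stationary process at a vanishing cost in the mixing budget.

**Proposition 5.** *Let $k,m\ge1$ and $n=k+m$. Let $W\subset\mathsf X^k$ be measurable, and let $K\ll\mu^m$ be a probability law. There is a stationary, finitely dependent process $X$ with law $P$, adapted to a filtration $(\mathcal G_t)$, with the following properties.*

1. *$\sum_g\phi_P(g)\le\sum_g\psi_K(g)+14/n$.*
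2. *For each $t\ge1$, the law of $X_1^t$ is absolutely continuous with respect to $\mu^t$. Its total variation distance from $\mu^t$ is at most $(t+m)n^{-3}\mu^k(W)$.*
3. *For each $t$, there is an event $E_t\in\mathcal G_t$, independent of $\mathcal G_{t-n}$ and of probability at least $1/2$, on which*
$$P(X_{t+1}^{t+n}\in\cdot\mid\mathcal G_t)\ge\frac1{2n^3}\,(\mu^k|_W)\otimes K .$$

**Proof:** Appendix C. ∎

## V. NUMERICAL EXAMPLE

Take $\mu=\mathcal N(0,1)$, $\nu=\mathcal N(1,1)$ and $\Phi=200$. Then $I=1/2$, $B=1/8$ and $\chi(L_\Phi/(2B))\approx0.803$. By (4), $200\le1/I_\Phi\le250$. The table evaluates the resulting bounds on the optimal delay coefficient; no simulation is involved.

| Reference length $h\to\infty$ | $\gamma^{o(1)}$ | $\gamma^{1/2}$ | $\gamma^{0.9}$ | $\gamma$ |
|---|---|---|---|---|
| $\Psi(a)$ | 200 to 250 | 101 to 126 | 21.8 to 26.8 | 2 |

A reference sample of length $\sqrt\gamma$ estimates the probability of any fixed finite pattern consistently. Even so, the best delay is more than fifty times the classical one.

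## VI. DISCUSSION

### A. Consequences for kernel tests

Theorem 1 applies to MMD-CUSUM with any kernel, block size, offset and threshold, however they are selected from the reference data. It does not conflict with the order bounds of [1]. It limits the constant that any improved analysis or calibration can achieve.

In the other direction, if a kernel is bounded by $\bar k$, then
$$\mathrm{MMD}(\mu,\nu)\le2\sqrt{\bar k}\,\mathrm{TV}(\mu,\nu)\le\sqrt{8\bar kB}.$$
Proposition 4 therefore gives
$$\Psi(a)\le\frac1{I_\Phi}\le4\max\Big\{1+\Phi,\ \frac{8\bar k}{\mathrm{MMD}^2(\mu,\nu)}\Big\}.$$
On independent data, the optimal test pays at most a constant times the larger of the dependence cost and the weak-signal cost.

### B. The performance criteria

Theorem 1 pairs the ARL with Lorden's delay, and the linear false alarm bound with the ADD. Some strengthening of the pair (ARL, ADD) is needed even for known independent laws. There, Wald's one-sided test with a fixed positive threshold has infinite ARL and finite ADD.

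We make no claim for the plain ARL constraint combined with a delay averaged over pre-change histories. In that formulation a rule may use the monitored stream as additional reference data.

## VII. CONCLUSION

For a detector that is safe under a $\phi$-mixing budget, the optimal delay on independent data interpolates linearly in $\log h$ between $(\log\gamma)/I_\Phi$ and $(\log\gamma)/I$. Without a known budget, a logarithmic delay with high probability needs a reference sample of the order of the ARL.

Three limitations remain. We have a variational formula and asymptotically sharp bounds for $I_\Phi$, but no closed form. The certified window test is not designed for computational efficiency. Finally, we have not determined the optimal delay at a given dependent pair of processes.

## APPENDIX

### A. Auxiliary Facts

Call a partition $\Pi$ *proper* if all its cells have positive $\mu$-measure. Let $\mu_\Pi,\nu_\Pi$ be the laws of the cell. A superscript $\Pi$ marks a quantity computed for this pair.

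The divergence $I^\Pi$ increases to $I$ along refining partitions that generate the Borel sets [14]. Null cells can be merged with a cell of positive measure. Hence $I-I^\Pi$ can be made arbitrarily small with $\Pi$ proper.

**Lemma 6.** *For a law $K$ on $\mathsf X^m$ and $\theta\in(0,1)$, there is a law $K'\ge\theta^mK$ with $\psi_{K'}(g)\le\theta^g\psi_K(g)$ for all $g$. If $K\ll\mu^m$, then $K'\ll\mu^m$.*

**Proof:** Let $K^{(i)}$ be obtained from $K$ by replacing all coordinates after the $i$th with fresh $\mu$-samples. Let $N\ge0$ satisfy $\Pr(N\ge i)=\theta^i$, and put $K'=\mathbb E K^{(N)}$. Then $K'\ge\theta^mK$, and absolute continuity is preserved.

Take $A,C$ as in (1). If $i<j+g$, the left side of (1) vanishes for $K^{(i)}$. If $i\ge j+g$, integrating out the fresh coordinates shows that it is at most $\psi_K(g)K(A)$. For $K'$ it is therefore at most $\theta^{j+g}\psi_K(g)K(A)$. Finally, $K'(A)\ge\theta^jK(A)$. ∎

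**Lemma 7.** *For proper $\Pi$, the ratio $d_m^\Pi(\Phi)/m$ converges to its supremum $I_\Phi^\Pi$. The limit $I_\Phi$ exists, and*
$$I_\Phi^\Pi\le I_\Phi\le I_\Phi^\Pi+I-I^\Pi.\tag{5}$$

**Proof:** Let $K$ be a law on $\Pi^{m+m'}$. Its marginal on the first $m$ coordinates has coefficients at most $\psi_K$. So does each conditional law of the remaining coordinates given the first $m$. The chain rule makes $d_m^\Pi(\Phi)$ superadditive, and $d_m^\Pi(\Phi)\le mI^\Pi$. Fekete's lemma gives the first claim.

Passing to cells increases neither the divergence nor the coefficients, so $d_m^\Pi\le d_m$. Conversely, lift a law $K$ on $\Pi^m$ to a law $\tilde K\ll\mu^m$. Given the cells, draw the coordinates independently from $\mu$ conditioned on their cells. Conditioning on the cells in (1) gives $\psi_{\tilde K}\le\psi_K$. When $\mathrm{KL}(\nu_\Pi^m\|K)<\infty$, we have, $\nu^m$-almost surely,
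$$\log\frac{d\nu^m}{d\tilde K}(x)=\log\frac{\nu_\Pi^m}{K}(x)+\sum_{i=1}^m\Big(\log\rho(x_i)-\log\frac{\nu_\Pi}{\mu_\Pi}(x_i)\Big).\tag{6}$$
Hence $d_m\le d_m^\Pi+m(I-I^\Pi)$. Since $I-I^\Pi$ can be arbitrarily small, the limit exists and satisfies (5). ∎

**Lemma 8.** *Let $\Pi$ be proper and $v<I_\Phi^\Pi$. There are $\ell\ge1$, a rational $\eta>0$ and a finite set $\mathcal F$ of rational-valued functions on $\Pi^\ell$ with the following properties.*

1. *Every $F\in\mathcal F$ has $\nu^\ell(F)>\ell v$.*
2. *For each nonnegative sequence $\psi$ with $\sum_{g\le\ell}\psi(g)\le\Phi$, there is $F\in\mathcal F$ such that $K(e^F)\le1$ for all laws $K$ on $\Pi^\ell$ with $\psi_K\le\psi+3\eta$.*

**Proof:** By Lemma 6, $I_{\Phi'}^\Pi\ge I_\Phi^\Pi-\log(\Phi'/\Phi)$ for $\Phi'>\Phi$. We can thus choose $\Phi'>\Phi$ and $\ell$ with $d_\ell^\Pi(\Phi')>\ell v+2$. Choose $\eta$ with $4\ell\eta\le\Phi'-\Phi$.

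There are finitely many sequences $\psi'\in\{0,\eta,2\eta,\dots\}^\ell$ with sum at most $\Phi'$. For each one, the set $\mathcal K=\{K:\psi_K\le\psi'\}$ is compact and convex by (1), and it contains $\mu_\Pi^\ell$. Let $K_*$ minimize $\mathrm{KL}(\nu_\Pi^\ell\|K)$ over $\mathcal K$. Put $R=\nu_\Pi^\ell/K_*$, with $R=0$ where the numerator vanishes.

Differentiating the divergence along the segment from $K_*$ to $K\in\mathcal K$ gives $K(R)\le1$. Choose a rational-valued $F$ with
$$\log\frac{1+R}2-1\le F\le\log\frac{1+R}2 .$$
Then $K(e^F)\le1$ on $\mathcal K$, and $\nu^\ell(F)\ge d_\ell^\Pi(\Phi')-2>\ell v$. Let $\mathcal F$ collect these functions. For the second property, round $\psi+3\eta$ up to multiples of $\eta$. ∎

**Lemma 9.** *For each $\delta>0$, there are $\theta<1$, laws $K_m\ll\mu^m$ and sets $V^{(m)}\subset\mathsf X^m$ such that*
$$\sum_g\psi_{K_m}(g)\le\theta\Phi,\qquad\nu^m(V^{(m)})\to1,\qquad K_m\ge e^{-m(I_\Phi+\delta)}\,\nu^m|_{V^{(m)}} .$$

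**Proof:** Take a proper $\Pi$ with $I-I^\Pi<\delta/3$, and write $d=I_\Phi^\Pi$. By Lemma 7, there are laws $Q_m$ on $\Pi^m$ with $\sum_g\psi_{Q_m}(g)\le\Phi$ and $\mathrm{KL}(\nu_\Pi^m\|Q_m)\le md+1$. We show that
$$\Lambda_m=\frac1m\log\frac{\nu_\Pi^m}{Q_m}$$
converges to $d$ in probability under $\nu^m$.

Apply Lemma 8 with any $v<d$, and form $J=\lfloor m/\ell\rfloor$ consecutive blocks. Let $S_m$ be the event that, for every $F\in\mathcal F$, the sum of $F$ over the blocks is at least $J\ell v$. The law of large numbers gives $\nu^m(S_m)\to1$.

Under $Q_m$, the conditional law of each block given its predecessors has coefficients at most $\psi_{Q_m}$. A single $F\in\mathcal F$ therefore has conditional exponential moment at most one on every block. Thus $Q_m(S_m)\le e^{-J\ell v}$, and for $v'<v$,
$$\nu^m(\Lambda_m\le v')\le\nu^m(S_m^c)+e^{mv'-J\ell v}\to0 .$$
Also $\nu^m(m\Lambda_m\le-x)\le e^{-x}$, so $\mathbb E\Lambda_m^-\le1/m$. These two facts give $\mathbb E(d-\Lambda_m)^+\to0$. Since $\mathbb E\Lambda_m\le d+1/m$, we obtain $\mathbb E|\Lambda_m-d|\to0$.

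Lift $Q_m$ to $\tilde Q_m$. By (5), (6) and the law of large numbers, the set
$$V^{(m)}=\Big\{\log\frac{d\nu^m}{d\tilde Q_m}\le m(I_\Phi+2\delta/3)\Big\}$$
has $\nu^m$-probability tending to one. Apply Lemma 6 to $\tilde Q_m$ with $\theta=e^{-\delta/3}$. ∎

**Lemma 10.** *Let $P\in\mathcal C_\Phi$, $A\subset\mathsf X^k$ and $p=P(X_1^k\in A)$. Among $N$ consecutive disjoint $k$-blocks, the number lying in $A$ has variance at most $(1+2\Phi)Np$.*

**Proof:** The indicators of two blocks whose indices differ by $i\ge1$ have covariance at most $p\,\phi_P((i-1)k+1)$. Each indicator has variance at most $p$. Sum these bounds. ∎

### B. Proof of Proposition 4

*The upper bound.* Apply Lemma 6 to $K=\nu^m$, for which $\psi_K\le1$, with $\theta=\Phi/(1+\Phi)$. Then $\sum_g\psi_{K'}(g)\le\Phi$ and $\mathrm{KL}(\nu^m\|K')\le mL_\Phi$.

*The lower bound.* Let $R$ be a law on $\mathsf X^m$ with $\mathrm{TV}(R,\mu^m)\le\psi$. We have $R\le\mu^m+(R-\mu^m)^+$, and the last measure has mass at most $\psi$. The Jensen and Cauchy–Schwarz inequalities give
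$$e^{-\mathrm{KL}(\nu^m\|R)/2}\le\int\sqrt{d\nu^m\,dR}\le e^{-mB}+\sqrt\psi.\tag{7}$$

Write $d=I_\Phi$. Choose laws $K_N$ on $\mathsf X^N$ with $\sum_g\psi_{K_N}(g)\le\Phi$ and $\mathrm{KL}(\nu^N\|K_N)/N\to d$. Fix $g,m\ge1$, and cut the coordinates into blocks of length $g-1+m$. Given everything before a block, the law of its last $m$ coordinates is almost surely within $\psi_{K_N}(g)$ of $\mu^m$. The chain rule, data processing and (7) imply
$$\liminf_{N\to\infty}\sqrt{\psi_{K_N}(g)}\ge e^{-(g-1+m)d/2}-e^{-mB}.\tag{8}$$

We may assume $d\le2\sigma B$. Take
$$m=\Big\lceil\frac{\log(1/\sigma)+(g-1)\sigma B}{(1-\sigma)B}\Big\rceil .$$
The second exponential in (8) is then at most $\sigma$ times the first, and
$$(g-1+m)d\le d+\frac{(g-1)d+2\sigma\log(1/\sigma)}{1-\sigma}.$$
Square (8) and sum over $g$. By Fatou's lemma,
$$\Phi\ge(1-\sigma)^2\sigma^{2\sigma/(1-\sigma)}e^{-d}\sum_{g\ge1}e^{-(g-1)d/(1-\sigma)}.$$
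In particular $d>0$. Using $1-e^{-d/(1-\sigma)}\le(1-e^{-d})/(1-\sigma)$, we get $\Phi\ge\chi(\sigma)/(e^d-1)$. Therefore
$$d\ge\log(1+\chi(\sigma)/\Phi)\ge\chi(\sigma)L_\Phi .$$

*The strict inequality.* We construct an episode that is terminated just often enough to keep its posterior probability small. The device resembles investment under a drawdown constraint [15].

Put $\mu_\pi=(1-\pi)\mu+\pi\nu$ and
$$\lambda=\max_{0\le\pi\le1/2}\int\sqrt{d\nu\,d\mu_\pi},\qquad\bar\pi=\min\{1/2,(1-\lambda)\Phi\}.$$
The integral is continuous in $\pi$ and $\mu_\pi\ne\nu$, so $\lambda<1$. Define $\pi_1=\bar\pi$ and
$$\pi_t^+=\frac{\pi_t\rho(X_t)}{1-\pi_t+\pi_t\rho(X_t)},\qquad\pi_{t+1}=\min\{\bar\pi,\pi_t^+\}.$$

Let $Z_1$ be Bernoulli with mean $\bar\pi$. Draw $X_t$ from $\nu$ if $Z_t=1$, and from $\mu$ otherwise. The state $0$ is absorbing. If $Z_t=1$, set $Z_{t+1}=1$ with probability $\pi_{t+1}/\pi_t^+$. Let $K$ be the law of $X_1^m$.

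By induction, $\Pr(Z_t=1\mid X_1^{t-1})=\pi_t$. Hence $X_t$ has conditional law $\mu_{\pi_t}$, and
$$\mathbb E[\sqrt{\pi_{t+1}}\mid X_1^{t-1}]\le\sqrt{\pi_t}\int\sqrt{\rho(1-\pi_t+\pi_t\rho)}\,d\mu\le\lambda\sqrt{\pi_t}.$$
On $\{Z_{j+g}=0\}$, the observations from time $j+g$ onward are fresh $\mu$-samples. Moreover,
$$\Pr(Z_{j+g}=1\mid X_1^j)=\mathbb E[\pi_{j+g}\mid X_1^j]\le\sqrt{\bar\pi}\,\mathbb E[\sqrt{\pi_{j+g}}\mid X_1^j]\le\bar\pi\lambda^{g-1}.$$
Thus $\psi_K(g)\le\bar\pi\lambda^{g-1}$, and these coefficients sum to at most $\Phi$.

Now let the observations have law $\nu^m$. The odds of $\pi_t$ equal the odds of $\bar\pi$ multiplied by
$$R_t=\min_{1\le i\le t}\prod_{r=i}^{t-1}\rho(X_r)\le1 .$$
It follows that $\pi_t\ge\bar\pi R_t$. Since $\nu(1/\rho)\le1$, the maximal inequality for nonnegative supermartingales, applied in reverse time, gives $\Pr(R_t\le x)\le x$. Hence $\mathbb E\pi_t\ge\bar\pi/2$. By the chain rule and convexity,
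$$\mathrm{KL}(\nu^m\|K)=\sum_{t=1}^m\mathbb E\,\mathrm{KL}(\nu\|\mu_{\pi_t})\le m(1-\bar\pi/2)I .$$
Therefore $I_\Phi<I$. ∎

### C. Proof of Proposition 5

Put $\varepsilon=n^{-3}$. For $t\in\mathbb Z$, take mutually independent variables
$$U_t\sim\mu,\qquad\xi_t\sim\mathrm{Bernoulli}(\varepsilon),\qquad Y^{(t)}\sim K .$$
Let $\mathcal G_t$ be generated by those with index at most $t$. Call $s$ a *start* if
$$\xi_s=1,\qquad\xi_r=0\ \text{ for }s-n<r<s,\qquad U_{s-k+1}^s\in W .$$
For each start $s$, set $X_{s+1}^{s+m}=Y^{(s)}$. At all other times, set $X_t=U_t$.

Starts are at least $n$ apart, so this defines a stationary process. The variable $X_t$ depends only on indices in $(t-m-n,t]$. Hence $\phi_P(g)=0$ for $g\ge2n$.

*Property 1.* Fix $g<2n$, an event $A\in\sigma(X_{-\infty}^0)$ of positive probability, and $C\in\sigma(X_g^\infty)$. Let $N=3n$ and $E=\{\xi_1=\dots=\xi_N=0\}$. This event is independent of $\mathcal G_0$, and $P(E^c)\le3n\varepsilon$.

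On $E$, we have $X_t=U_t$ for $m<t\le N$. The observations after time $N$ are then a fixed function of $X_{N-k+1}^N$ and of the variables with index greater than $N$. Since $g\le N-k+1$, there is a measurable function $G$ with values in $[0,1]$ such that
$$P(C\mid\mathcal G_N)=G(X_g^N)\quad\text{on }E.$$
Write $\bar G=\mu^{N-g+1}(G)$.

Condition on $E$ and on $(U_t,\xi_t)_{t\le0}$. These variables determine whether there is a start $s\in(-m,0]$.

- If there is none, $X_1^N$ has law $\mu^N$ and is independent of $A$.
- If there is one, put $j=-s$ and condition also on all $Y^{(r)}$ with $r\ne s$. Then $A$ depends only on the first $j$ coordinates of $Y^{(s)}\sim K$. The vector $X_g^N$ consists of its coordinates from $j+g$ onward, if any, followed by fresh $\mu$-samples.

Applying (1) in the second case and averaging gives
$$|P(C\mid A\cap E)-\bar G|\le\psi_K(g).$$
The second case has probability at most $m\varepsilon$, so also $|P(C\mid E)-\bar G|\le m\varepsilon$. Removing the conditioning on $E$ changes each of these two probabilities by at most $3n\varepsilon$. Thus $\phi_P(g)\le\psi_K(g)+7n\varepsilon$. Sum over $g<2n$.

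*Property 2.* There are finitely many patterns of starts that can affect $X_1^t$. On each pattern, $X_1^t$ equals a fixed selection of coordinates of the $U$'s and $Y$'s. The unconditional law of that selection is absolutely continuous with respect to $\mu^t$. This proves the first claim.

Furthermore, $X_1^t=U_1^t$ unless there is a start in $(-m,t)$. Each time is a start with probability at most $\varepsilon\mu^k(W)$, which gives the distance bound.

*Property 3.* Take $E_t=\{\xi_r=0\text{ for }t-n<r\le t\}$. Its probability is at least $1-n\varepsilon\ge1/2$. Independently of $\mathcal G_t$, the event
$$\{\xi_{t+1}=\dots=\xi_{t+k-1}=0,\ \xi_{t+k}=1\}$$
has probability at least $\varepsilon/2$. When both events occur, $X_{t+1}^{t+k}=U_{t+1}^{t+k}$. If this word lies in $W$, then $t+k$ is a start, and the next $m$ observations are $Y^{(t+k)}$. ∎

### D. Proof of Theorem 1

*Case 1: $a<1$.* For small $\delta>0$, set
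$$k=\Big\lceil\frac{(a+\delta)\log\gamma}{I-\delta}\Big\rceil,\qquad m=\Big\lfloor\frac{(1-\delta)\log\gamma-k(I+\delta)}{I_\Phi+\delta}\Big\rfloor,\qquad n=k+m .$$
The limit of $n/\log\gamma$ approaches $\Psi(a)$ as $\delta\downarrow0$. Fix $\delta$ so small that $k,m\to\infty$ and $c\log\gamma\le(1-\delta)n$ for large $\gamma$. Let
$$W=\Big\{x\in\mathsf X^k:\Big|\sum_{i=1}^k\log\rho(x_i)-kI\Big|\le k\delta\Big\}.$$
Then $\nu^k(W)\to1$ and $\mu^k|_W\ge e^{-k(I+\delta)}\nu^k|_W$. For large $\gamma$, we also have $\mu^k(W)\le e^{-k(I-\delta)}\le1/h$.

Take $K_m$ and $V^{(m)}$ from Lemma 9. Let $P$ be the process of Proposition 5 for $W$ and $K_m$. For large $\gamma$ we have $\theta\Phi+14/n\le\Phi$, so $P\in\mathcal C_\Phi$. The law $P_h$ of its reference sample satisfies
$$\mathrm{TV}(P_h,\mu^h)\le(1+m)n^{-3}\to0.\tag{9}$$
With $S=W\times V^{(m)}$, we have $\nu^n(S)\to1$ and
$$P(X_{t+1}^{t+n}\in\cdot\mid\mathcal G_t)\ge\frac{\gamma^{\delta-1}}{2n^3}\,\nu^n|_S\quad\text{on }E_t.\tag{10}$$

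Fix $z$ with $\mathrm{WADD}(z)\le c\log\gamma$. By Markov's inequality, for every $t\ge0$ and $\mu^t$-almost every history $x$, the continuations of length $n$ on which $T\le t+n$ have $\nu^n$-probability at least $\delta$. By Property 2, this also holds for $P$-almost every history.

For large $\gamma$, the part of these continuations lying in $S$ has $\nu^n$-probability at least $\delta/2$. Combining this with (10) and the properties of $E_t$ gives
$$P\big(T(z;X)\le t+n\mid\mathcal G_{t-n}\big)\ge q:=\frac{\delta\gamma^{\delta-1}}{8n^3}.\tag{11}$$
Apply (11) at $t=n,3n,5n,\dots$. It yields $P(T(z;X)>2ni)\le(1-q)^i$. Since $n=O(\log\gamma)$,
$$\mathrm{ARL}_P(z)\le\frac{2n}q<\gamma$$
for large $\gamma$, uniformly over such $z$. Validity forces the set of these $z$ to have $P_h$-probability at most $\alpha$. By (9), its $\mu^h$-probability is at most $\alpha+o(1)$.

If we know only that $\mathrm{ADD}(z)\le c\log\gamma$, then (11) still holds at $t=0$. It gives $P(T(z;X)\le n)\ge q>n/(2\gamma)$. Strong validity and (9) now prove the second assertion.

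*Case 2: $a=1$.* Let $P$ be the independent process with marginal $\mu$, with its natural filtration. Take $n=k=\lfloor(1-\delta)\log\gamma/(I+\delta)\rfloor$ and $S=W$, and let $E_t$ be the whole space. Then $P_h=\mu^h$ and (10) holds. For small $\delta$, again $c\log\gamma\le(1-\delta)n$ eventually, and the rest of the argument is unchanged. ∎

### E. Proof of Theorem 2

*False alarms.* Fix $P\in\mathcal C_\Phi$. Call design $j$ *safe* if $P(X_1^k\in W_j)\le p_j$ and $\mathrm{TV}(M_P,M)\le2\eta$.

If the first condition fails, Lemma 10 and Chebyshev's inequality show that (C2) holds with probability at most
$$\frac{1+2\Phi}{p_j\lfloor h/k\rfloor}=\alpha_j .$$
If the second fails, (C3) requires $\mathrm{TV}(\hat M,M_P)>\eta$. Under (C1), Lemma 10 and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathrm{TV}(\hat M,M_P)\le\frac12\sqrt{\frac{|\Pi|^\ell(1+2\Phi)}{\lfloor h/\ell\rfloor}}\le\eta\alpha_j .$$
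In either case, an unsafe design is certified with probability at most $\alpha_j$. With probability at least $1-\alpha$, all certified designs are therefore safe.

For a safe design, choose $F$ as in (3). By stationarity and successive conditioning, the product of $e^F$ over the $J$ blocks after time $k$ has conditional mean at most one given $X_1^k$. Hence
$$P\big(X_1^{k+J\ell}\in W_j\times V_j\big)\le p_je^{-b_j}=\frac{2^{-j}}{2\gamma}.$$
The stream is independent of $\mathcal D_h$. A union bound over designs and alarm times proves strong validity.

*Delay.* Fix $\mu,\nu$ and $c>\Psi(a)$. By (5), there are a proper $\Pi$ and positive rationals $u<I^\Pi$ and $v<I_\Phi^\Pi$ with
$$\frac au+\frac{1-a}v<c .$$
Choose a rational-valued $f$ with $\mu(e^f)\le1$ and $\nu(f)>u$. To do so, approximate $\log(\delta+(1-\delta)\nu_\Pi/\mu_\Pi)$ from below, with $\delta$ small. Take $\ell,\eta,\mathcal F$ from Lemma 8, and a rational $M$ with $\mathrm{TV}(M,\mu_\Pi^\ell)\le\eta/2$.

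We check that these data form a design. Suppose $P\in\mathcal C_\Phi$ and $\mathrm{TV}(M_P,M)\le2\eta$. Given any event of positive probability in $\sigma(X_{-\infty}^0)$, the law $K$ of the next $\ell$ cells satisfies $\psi_K\le\phi_P+3\eta$. Lemma 8 provides one $F$ with $K(e^F)\le1$ for all these events. This is (3).

Let $j$ be the index of this design. It does not depend on $\gamma$. Under $\mu^h$, as $h\to\infty$:

- (C1) eventually holds;
- (C2) fails with probability at most $1/k\to0$, since $\mu^k(W_j)\le1/h$;
- (C3) holds with probability tending to one, by the law of large numbers.

So the design is certified with probability tending to one.

We have $b_j=\log(\gamma/h)+\log k+O(1)$ and $h\le\gamma$, so both $k$ and $J$ tend to infinity. Put $n=k+J\ell$. The law of large numbers gives $\nu^n(W_j\times V_j)\to1$. Disjoint windows after the change are independent of each other and of the past. Whenever design $j$ is certified,
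$$\mathrm{WADD}\le\frac n{\nu^n(W_j\times V_j)}=\Big(\frac au+\frac{1-a}v+o(1)\Big)\log\gamma .$$
This is below $c\log\gamma$ for large $\gamma$. ∎

### F. Proof of Theorem 3

*Case 1: $\kappa<1/(2\alpha)$.* Choose $\kappa'>\kappa$ and $\beta\in(2\alpha,1)$ with $\beta\kappa'<1$. Fix $\alpha'\in(\alpha,\beta/2)$. A rule can ignore extra reference samples, so we may assume $h=\lfloor\kappa'\gamma\rfloor$. For small $\delta>0$, put $w=\lceil\delta\gamma\rceil$ and $p=2h+w$.

Consider a hidden chain on $\{*\}\cup\mathbb Z/p\mathbb Z$. Let $\pi$ give mass $1-\beta$ to $*$ and mass $\beta/p$ to each other state. At each step, with probability $\varepsilon$, the state is redrawn from $\pi$. Otherwise $*$ stays fixed and $i$ moves to $i+1$.

Given the hidden path, the observations are independent. They have law $\nu$ in the states $*,1,\dots,w$ and law $\mu$ elsewhere. The stationary observed process has $\phi_P(g)\le(1-\varepsilon)^g$, so it belongs to $\mathcal C_\infty$ for every $\varepsilon>0$.

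The reference sample is emitted entirely from $\mu$-states with probability at least $(1-\varepsilon)^h\beta h/p$. For small $\delta$, large $\gamma$ and then small $\varepsilon$, this gives $P_h\ge\alpha'\mu^h$.

Suppose $\mathrm{WADD}(z)\le\delta w$. Let $t_1<t_2<\cdots$ be the endpoints of greedily chosen disjoint stretches of $w$ consecutive $\nu$-states in the stream. Given the hidden path, every finite history has a law absolutely continuous with respect to a power of $\mu$. By Markov's inequality, the rule has stopped by the end of each stretch with conditional probability at least $1-\delta$. Therefore
$$\mathrm{ARL}_P(z)\le\mathbb E\,t_N,$$
where $N\ge1$ is an independent geometric variable with success probability $1-\delta$. The right side does not depend on $z$.

When $\varepsilon=0$, we have $\mathbb Et_1\le\beta p/2+w$ and $t_{i+1}-t_i\le p$. Hence
$$\mathbb E\,t_N\le\frac{\beta p}2+w+\frac{p\delta}{1-\delta}=\big(\beta\kappa'+O(\delta)+o(1)\big)\gamma<\gamma$$
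for small $\delta$ and large $\gamma$.

For fixed $\gamma$, this expectation is continuous as $\varepsilon\downarrow0$. Indeed, the finite-dimensional laws converge. From any state, a stretch is completed within $2p$ steps with probability at least $(1-\varepsilon)^{2p}$, which gives uniform integrability. So $\mathrm{ARL}_P(z)<\gamma$ for some small $\varepsilon>0$ and all such $z$.

Validity now implies $\alpha'\mu^h\{\mathrm{WADD}\le\delta w\}\le\alpha$. Take $c=\min\{\delta^2,1-\alpha/\alpha'\}$.

*Case 2: $\kappa>1/(2\alpha)$.* Discard samples so that $h=\lfloor\kappa'\gamma\rfloor$, where $1/(2\alpha)<\kappa'<\kappa$. Put $b=\log h+\log\log h$. By the law of large numbers, we can choose $k\sim b/I$ such that
$$W=\Big\{x\in\mathsf X^k:\sum_i\log\rho(x_i)\ge b\Big\}$$
has $\nu^k(W)\to1$.

If any of the $H=h-k+1$ windows of length $k$ in the reference sample lies in $W$, the rule never stops. Otherwise, it stops at the first window of the stream that lies in $W$. Under $\mu^h$, the first alternative has probability at most $he^{-b}\to0$. In the second,
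$$\mathrm{WADD}\le k/\nu^k(W)\sim(\log\gamma)/I .$$

For a stationary $P$, let $S(j)$ be the probability that none of $j$ consecutive overlapping windows lies in $W$. As is classical for hitting times, $S$ is convex. Indeed, $S(j)-S(j+1)$ is the probability that one window lies in $W$ and the next $j$ do not, which is nonincreasing in $j$.

If $S(H)\le\alpha$, then with probability at least $1-\alpha$ the reference sample makes the rule never stop. If $S(H)>\alpha$, then for every $z$ and large $\gamma$,
$$\mathrm{ARL}_P(z)\ge\sum_{j=0}^{2H}S(j)\ge(2H+1)S(H)>2\alpha H\ge\gamma .$$
The rule is valid in both cases. ∎
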